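# Tight Regret Bounds for the Hidden Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, the minimax regret of the hidden bandit problem, which Feige, Koren and Tennenholtz introduced to model competition with stateful policies under bandit feedback. Their bounds place the regret between $T/\log^{3/2}T$ and roughly $T/\log^{1/4}T$. We show that it is $\Theta(T/\log T)$ for every fixed switching parameter $p$, with no $\log\log T$ factor on either side, and that it grows as $\sqrt{\log(1/p)}$ when $p$ decreases. Our algorithm combines rejection sampling with a test that forecasts rewards on many time scales at once. Our lower bound comes from an adversary against which all players observe the same distribution of rewards.

## 1 Introduction

The "hidden bandit" game [7] has two arms, the *reference* and the *decoy*, and a parameter $p\in(0,1)$. An adversary fixes the reference rewards $r_1,\dots,r_T\in[0,1]$ in advance. The player starts on the reference with probability $p/(1+p)$, and round $t$ proceeds as follows:

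1. The player chooses to *stay* or *switch*. A switch leads from the reference to the decoy with certainty, and from the decoy to the reference with probability $p$.
2. The adversary sets the decoy's reward in $[0,1]$, knowing the game so far.[^1]
3. The player collects and observes the reward $y_t$ of its current arm, without learning which arm that is.

[^1]: This includes Step 1 of the current round. The game needs this convention in order to simulate stateful policies, where a new guess of the state changes the very next reward.

The regret is $\mathbf E\sum_t(r_t-y_t)$, and $V(T,p)$ denotes its minimax value.

The game describes a learner who competes with a policy that has memory. Under bandit feedback, a single deviation from such a policy loses track of its state. The learner can guess the state, but is never told whether the guess was right. The reference arm stands for following the best policy in its correct state, and the decoy stands for everything else.

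A successful player has to deal with three obstacles:

- *No labels.* Rewards cannot be attributed to arms, so the reference reward has no obvious unbiased estimate.
- *Drift.* The reference may vary on every time scale, so a change in reward after a switch says little.
- *Imitation.* The decoy may copy the reference while it is being tested and pay less afterwards.

**Existing Methods.** The following results are closest to ours.

- EXP4 [2] has regret of order $\sqrt T$, but it needs the advice of every policy in every round. That advice is unavailable here.
- Feige, Koren and Tennenholtz [7] use a random time scale on which the reference is nearly constant, and prove $V(T,p)=O(p^{-1/2}\,T\log\log T/\log^{1/4}T)$. Adapting the multi-scale random walk of Dekel et al. [4], they also prove $V(T,1/2)=\Omega(T/\log^{3/2}T)$. They leave this gap open, and we know of no published improvement on either side.
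- The same paper obtains $\Theta(T/\log T)$ when both sides are restricted: the player remembers only the rewards since its last switch, and the decoy equals the reference minus a constant. This gives neither an upper nor a lower bound on $V$.
- Selective prediction [5, 12] forecasts the average of a bounded sequence over one window of the forecaster's choice. Its optimal root mean squared error is $\Theta(1/\sqrt{\log T})$, which is too large for our purpose.

**Contributions.** We close the gap. For every fixed $p\in(0,1)$ we prove $V(T,p)=\Theta(T/\log T)$. More precisely, for an absolute constant $c_0>0$,

$$V(T,p)=\Theta\!\left(\frac{T\sqrt{\ln(1/p)}}{\ln T}\right)\qquad\text{if } T\ge16,\quad p\le\frac12,\quad \ln\frac2p\le\frac{c_0\ln T}{(\ln\ln T)^2},\tag{1.1}$$

and the constants in $\Theta$ are absolute. The proof rests on two ideas:

- The player holds an arm for at least $v$ steps with probability proportional to $1/v$. Its expected earnings are then a harmonically weighted sum of future rewards. The mirror image of the past predicts this sum with error $O(1)$, although the total weight is logarithmic, because the error is a Hilbert transform.
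- The adversary answers each switch by resampling its plan from a conditional distribution, so switching has no effect on what the player sees. The distribution it needs comes from reflecting a Gaussian field one coordinate at a time.

The upper bound also improves the regret against $k$ policies with $S$ states from $O(\sqrt{kS}\,T\log\log T/\log^{1/4}T)$ [7] to $O(T\sqrt{\log(kS)}/\log T)$.

Sec. 2 describes the algorithm, Sec. 3 bounds its regret, and Sec. 4 gives the matching lower bound.

## 2 A New Algorithm

Call a strategy for $\ell$ rounds *$\delta$-good* if its regret is at most $\delta\ell$ for every reference sequence, every adversary and either starting arm. Staying for two rounds is $1$-good. We show how to turn a $\delta$-good strategy $\mathcal B$, with $0<\delta\le1$ and length $\ell_0\ge2$, into a longer strategy that is $(1-c^2)\delta$-good, where $c=10^{-3}$. The final algorithm applies this transformation repeatedly.

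The idea is the following. If $\mathcal B$ does noticeably better than its guarantee, we already have an improvement. Otherwise its rewards, raised by $\delta$, reveal the past of the reference, and we can test arms against that past. If many arms pass the test, holding them is profitable. If few pass, an arm that does pass is more likely to be the reference, and we hand it to a test on longer time scales. The probability of holding the reference can double only $O(\log(2/p))$ times.

**Parameters.** Let $C_H$ be the absolute constant of Theorem 4 in Appendix A, and set

$$K=\lceil2\log_2(2/p)\rceil,\quad n=\Big\lceil\Big(\frac{2K}{c^2\delta}\Big)^2\Big\rceil,\quad W_0=\frac{100(2C_H+4)}{c\,\delta\sqrt K},\quad U=\lceil ne^{W_0}\rceil .$$

For $1\le v\le U$ let $w_v=1/\max\{v,n\}$, and put

$$W=\sum_{v=1}^Uw_v,\quad \mu=\frac cK,\quad\beta=\frac\mu W,\quad\lambda=c\delta W,\quad N=\Big\lceil\frac{32U}\beta\Big\rceil,\quad\pi_v=\prod_{d=1}^v(1-\beta w_d).$$

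We write $\pi=\pi_U$ and $\pi_0=1$. These definitions give $\max\{1,W_0\}\le W\le W_0+2$ and

$$\pi^K\ge\tfrac12,\qquad 32\le N\beta w_U\le33,\qquad4w_1\le\lambda,\qquad n^{-1/2}+\beta w_1\le c\mu\delta.\tag{2.1}$$

**Sessions and slots.** For $j=0,\dots,K$, a level-$j$ *session* lasts $(nN)^j\ell_0$ rounds and can be run in two modes. Play($j$) aims to collect reward, and Draw($j$) aims to finish on the reference. Every call uses fresh private randomness.

Play(0) is $\mathcal B$. Draw(0) switches in its first round, switches in its second round with probability $1/2$, and then stays. From either arm, it finishes on the reference with probability at least $p/2$.

For $j\ge1$, a session consists of $N$ *slots*, each as long as $n$ sessions of level $j-1$.

- To *play* a slot, run Play($j-1$) $n$ times.
- To *draw* in a slot, choose $i\in[n]$ uniformly, run Play($j-1$) $i-1$ times, run Draw($j-1$), and stay for the rest of the slot.

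Let $Y_s$ be the average reward observed in slot $s$. Slot $s$ is *interior* if $U<s\le N-U$.

---

**Algorithm 1** Play($j$), $j\ge1$

1. Sample independent marks $L_s\in\{0,\dots,U\}$ for $1-U\le s\le N$, with $\mathbf P[L_s\ge v]=\beta w_v$ for $1\le v\le U$. Slot $s$ is *free*, written $F_s=1$, if $s'+L_{s'}<s$ for all $s'<s$. Otherwise $F_s=0$.
2. If slot $s$ is free and interior, and $L_s\ge1$, draw in it and then run a *trial*:
   - (a) Set $\hat R_{s,v}=F_{s-v}(Y_{s-v}+\delta)/\pi_v$ for $1\le v\le U$.
   - (b) For $u=1,\dots,L_s$, stay throughout slot $s+u$, and then abort the trial if $\sum_{v\le u}w_v(\hat R_{s,v}-Y_{s+v})>\lambda$.
   - (c) The trial *passes* if $L_s=U$ and it is never aborted.
3. Play every other free slot.
4. Fill each non-free slot that no trial uses with runs of $\mathcal B$.

---

**Algorithm 2** Draw($j$), $j\ge1$

Do one of the following, each with probability $1/2$.

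1. Choose $s\in[N]$ uniformly. Follow Play($j$) before slot $s$, draw in slot $s$, and stay until the session ends.
2. Follow Play($j$), and accept each passing trial with probability $1/2$. After the first acceptance, stay until the session ends.

---

The new strategy is Play($K$). Trials occupy only non-free slots, so the steps of Algorithm 1 do not conflict. The forecast in Step 2a is an inverse propensity estimate [9] of the reference reward $v$ slots ago. The set of free slots depends on the marks alone, so the adversary cannot influence which observations are missing.

## 3 Analysis

We first set up notation, then analyze one transformation, and finally iterate it.

### 3.1 Definitions and Notation

Fix the reference sequence and the adversary. By conditioning on the adversary's coins, we may take it to be deterministic. A *history* $H$ lists the actions, arms and rewards so far. The *surplus* of an interval of rounds is the average of $y_t-r_t+\delta$ over that interval.

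Let $\delta\, g_j(H)$ be the expected surplus of Play($j$) started after $H$. Let $h_j(H)$ be the probability that Draw($j$), started after $H$, finishes on the reference. For every $H$,

$$g_0(H)\ge0,\qquad h_0(H)\ge p/2.\tag{3.1}$$

Now consider Play($j$) started after $H$, with $j\ge1$. Let $R_s$ be the average reference reward in slot $s$, and let $G_s=Y_s-R_s+\delta$ be the surplus of that slot. For random variables indexed by slots, write

$$\langle X_s\rangle=\frac1N\sum_{s=1}^N\mathbf E[X_s\mid F_s=1].$$

The forecast error at an interior slot is

$$\Xi_s=\max_{u\le U}\Big|\sum_{v\le u}w_v(R_{s+v}-\hat R_{s,v})\Big|,$$

and $\Xi_s=0$ at other slots. We track the normalized forecast error and the pass rate,

$$\xi(H)=\frac{\langle\Xi_s\rangle}{\delta W},\qquad a(H)=\frac1N\sum_{s\text{ interior}}\mathbf P[\text{the trial at $s$ passes}\mid F_s=1,\ L_s=U].$$

We also let $\sigma(H)^2$ be the variance of $R_s$ for a uniformly random $s\in[N]$.

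A *child* $H'$ of $H$ is a random history generated as follows. Choose $s\in[N]$ and $i\in[n]$ uniformly. Run Play($j$) up to the start of slot $s$, conditioned on $F_s=1$, and then run Play($j-1$) $i-1$ times. Thus $H'$ ends where a uniformly random sub-session begins. We write $\mathbf E'$ for the expectation over $H'$.

### 3.2 Improving a Strategy

**Theorem 1.** *If $\mathcal B$ is $\delta$-good, then Play($K$) is $(1-c^2)\delta$-good.*

The proof uses three lemmas, proved in Appendix B. Each holds for all $j\ge1$ and all $H$. The first says that forecasts are accurate unless the level below has a large surplus or deficit. The second says that a high pass rate yields reward. The third says that a low pass rate raises the probability of finding the reference.

**Lemma 1.** $\displaystyle\xi(H)\le\frac{2C_H\sigma(H)+4\sqrt\mu}{\delta W}+2\,\mathbf E'|g_{j-1}(H')|+2c\mu.$

**Lemma 2.** $g_j(H)\ge\pi\big[\mathbf E'g_{j-1}(H')+\mu\,(a(H)-3c-\xi(H))\big].$

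**Lemma 3.** $\log_2h_j(H)\ge\mathbf E'\log_2h_{j-1}(H')+1-4\xi(H)/c-33\,a(H).$

*Proof of Theorem 1.* Let $H_K$ be the initial history. We must show $g_K(H_K)\ge c^2$, so suppose that $g_K(H_K)<c^2$.

For $j=K,\dots,1$, let $H_{j-1}$ be a child of $H_j$. Abbreviate $g_j=g_j(H_j)$, $\xi_j=\mathbf E\xi(H_j)$ and $a_j=\mathbf Ea(H_j)$. Let $\bar\xi$ and $\bar a$ be the averages of $\xi_j$ and $a_j$ over $j\in[K]$, and set

$$D=\mu\sum_{j=1}^K(3c+\xi_j)=c(3c+\bar\xi).$$

*The surplus is small at every level.* By Lemma 2, the negative parts satisfy $\mathbf Eg_j^-\le\mathbf Eg_{j-1}^-+\mu(3c+\xi_j)$. With (3.1), this gives $\mathbf Eg_j^-\le D$ for all $j$. Lemma 2 also gives

$$\mathbf Eg_{i-1}+\mu a_i\le\pi^{-1}\mathbf Eg_i+\mu(3c+\xi_i).$$

Multiply this by $\pi^{j+1-i}$, sum over $i>j$, and use $\pi^{-K}\le2$ to obtain

$$\mathbf Eg_j+\mu\sum_{i>j}a_i\le2(c^2+D).\tag{3.2}$$

Hence $\mathbf E|g_j|=\mathbf Eg_j+2\mathbf Eg_j^-\le2c^2+4D=14c^2+4c\bar\xi$.

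*Forecasts are accurate.* Let $M_j$ be the average reference reward over the level-$j$ session that follows $H_j$. Each slot is a union of $n$ sub-sessions, and the child selects a uniform sub-session. Therefore $\mathbf E\sigma(H_j)^2\le\mathbf EM_{j-1}^2-\mathbf EM_j^2$. These differences sum to at most one, as in the local repetition lemma of [7]. By Cauchy–Schwarz, $\frac1K\sum_j\mathbf E\sigma(H_j)\le K^{-1/2}$.

Averaging Lemma 1 over $j$, with $\mu\le1/K$ and $W\ge W_0$, now gives

$$\bar\xi\le\frac c{100}+30c^2+8c\bar\xi .$$

Since $c=10^{-3}$, it follows that $\bar\xi\le c/20$.

*Few trials pass.* Take $j=0$ in (3.2). Since $g_0\ge0$, we get $c\bar a\le2c(4c+\bar\xi)$, so $\bar a\le9c$.

Finally, sum Lemma 3 over $j$ and apply (3.1):

$$\log_2h_K(H_K)\ge\log_2(p/2)+K(1-0.2-0.297)>\log_2(p/2)+K/2\ge0 .$$

This is impossible, because $h_K(H_K)$ is a probability. □

### 3.3 The Regret Bound

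**Theorem 2.** *There are absolute constants $c_0,C>0$ such that, if $T\ge16$ and $\ln(2/p)\le c_0\ln T/(\ln\ln T)^2$, then*

$$V(T,p)\le\frac{C\,T\sqrt{\ln(2/p)}}{\ln T}.$$

*Proof.* The parameters satisfy $\ln(nN)\le W_0+O(\ln(K/\delta))$. One transformation therefore increases the logarithm of the strategy's length by

$$K\ln(nN)=O\big(\sqrt K/\delta+K\ln(K/\delta)\big).$$

Fix $\epsilon\in(0,1)$, and apply Theorem 1 with $\delta=(1-c^2)^i$ for $i=0,1,\dots$, as long as $\delta>\epsilon$. There are $O(\ln(e/\epsilon))$ steps, and the values of $1/\delta$ form a geometric series with sum $O(1/\epsilon)$. The result is an $\epsilon$-good strategy whose length $\ell$ satisfies

$$\ln\ell\le C_1\big(\sqrt K/\epsilon+K\ln^2(K/\epsilon)\big)$$

for an absolute constant $C_1\ge1$.

Take $\epsilon=4C_1\sqrt K/\ln T$. If $\epsilon\ge1$, the claim is trivial. Otherwise $K/\epsilon\le\ln^2T$. Since $K=O(\ln(2/p))$, a small enough $c_0$ ensures $\ln\ell\le\frac12\ln T$. Repeating the strategy $\lfloor T/\ell\rfloor$ times gives regret at most $\epsilon T+\sqrt T$. □

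In the stateful policies model of [7], the rewards of all actions are fixed in advance. The player is given $k\ge2$ deterministic automata with $S$ states each. A state determines an action, and the observed reward determines the next state. Regret is measured against the best automaton run from its initial state.

**Corollary 1.** *If $p=1/(kS)$ and $T$ satisfy the conditions of Theorem 2, regret $O(T\sqrt{\ln(kS)}/\ln T)$ is achievable in the stateful policies model.*

*Proof.* We use the reduction of [7]. The player maintains a (policy, state) pair. It is on the reference when this pair is the best policy together with that policy's true current state. Staying means following the maintained pair, and Draw(0) picks a uniformly random pair and follows it.

Our analysis uses only three properties of the game. Draw(0) succeeds with probability at least $p/2$ after any history. Staying on the reference yields the reference rewards. The player's marks affect rewards only through its actions. All three hold here. □

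## 4 A Matching Lower Bound

**Theorem 3.** *There is an absolute constant $c_1>0$ such that, for all $p\in(0,1)$ and $T\ge2$,*

$$V(T,p)\ge c_1(1-p)\,T\min\Big\{1,\frac{\sqrt{\ln(2/p)}}{\ln T}\Big\}.$$

*The adversary uses rewards in $\{0,1\}$, and the distribution of $(y_1,\dots,y_T)$ is the same for every player.*

A player who switches to the reference in round $t$ sees its own past followed by the future of the reference. We arrange that every such splice could plausibly have been observed without switching. The next two lemmas, proved in Appendix C, show that this is sufficient and that it is possible.

**Lemma 4.** *Let $(y^*,r^*)$ be a random pair of sequences in $\{0,1\}^T$ such that, for every $t\in[T]$, almost surely,*

$$\mathbf P\big[y^*_{\ge t}=r^*_{\ge t}\ \big|\ y^*_{<t},\,r^*_{\ge t}\big]\ge p.\tag{4.1}$$

*Then there is an adversary whose reference sequence has the law of $r^*$, and against which every player observes a sequence with the law of $y^*$.*

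**Lemma 5.** *For $T\ge2$ and $0<\theta\le1/2$, there are a distribution $P$ on $\{0,1\}^T$ and a random pair $(A,B)$ of sequences in $\{0,1\}^T$ such that, for all $t\in[T]$ and $z\in\{0,1\}^T$,*

$$\mathbf P[(B_{<t},A_{\ge t})=z]\le\frac{P(z)}\theta,\qquad\mathbf E[A_t-B_t]\ge c_2\min\Big\{1,\frac{\sqrt{\ln(1/\theta)}}{\ln T}\Big\}.$$

*Here $c_2>0$ is an absolute constant.*

*Proof of Theorem 3.* Apply Lemma 5 with $\theta=\min\{p,1/2\}$, and let $\alpha=(1-p)/3$. With probability $\alpha$, set $(y^*,r^*)=(B,A)$. Otherwise, sample $r^*$ from $P$ and set $y^*=r^*$.

The event $(y^*_{<t},r^*_{\ge t})=z$ has probability at most $(1-\alpha+\alpha/\theta)P(z)$, of which the second case contributes $(1-\alpha)P(z)$. The left side of (4.1) is therefore at least $(1-\alpha)/(1-\alpha+\alpha/\theta)$. This is at least $p$, because

$$(1-\alpha)(1-p)\ge2\alpha\ge\alpha p/\theta .$$

By Lemma 4, the regret of every player, averaged over the reference sequence, equals $\alpha\sum_t\mathbf E[A_t-B_t]$. Some fixed reference sequence attains at least this value. Lemma 5 and the inequality $\ln(1/\theta)\ge\frac12\ln(2/p)$ complete the proof. □

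Theorems 2 and 3 together give (1.1), and they give $V(T,p)=\Theta(T/\log T)$ for every fixed $p\in(0,1)$.

## 5 Conclusion and Future Work

The hidden bandit problem has minimax regret of order $T/\log T$, and its dependence on $p$ is $\sqrt{\log(1/p)}$ throughout the range in (1.1). Up to constants, the hardest adversary is one against which the player's choices do not matter at all.

Our results have some limits. The lower bound uses the adaptivity of the decoy. It shows that a reduction to the hidden bandit cannot improve Corollary 1, but it does not apply to fully oblivious rewards, and we do not determine the rate for stateful policies in that case. We also do not determine $V(T,p)$ when $p$ is polynomially small in $T$. Finally, our constants are far from practical. It would be interesting to know whether $V(T,p)\ln T/T$ converges, and to what.

## A Two Maximal Inequalities

**Theorem 4** (maximal discrete Hilbert transform [3, 10]). *There is an absolute constant $C_H$ such that, for every $f\in\ell^2(\mathbb Z)$, the function*

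$$f^*(s)=\sup_{u\ge1}\Big|\sum_{v=1}^u\frac{f(s+v)-f(s-v)}v\Big|$$

*satisfies $\|f^*\|_2\le C_H\|f\|_2$.*

**Theorem 5** (Newman and Wright [11]). *Let $X_1,\dots,X_U$ be associated random variables with mean zero and finite variance, and let $S_u=\sum_{v\le u}X_v$. Then $\mathbf E(\max_uS_u)^2\le\operatorname{Var}S_U$.*

Functions of independent random variables are associated if they are all nondecreasing or all nonincreasing [6]. For such variables, applying Theorem 5 to both $X$ and $-X$ gives $\mathbf E\max_uS_u^2\le2\operatorname{Var}S_U$.

## B Proofs of Lemmas 1–3

We first record some facts about the marks. The game before slot $s$ and the indicator $F_s$ involve only the marks $L_{s'}$ with $s'<s$, so they are jointly independent of $L_s$.

Every slot is free with probability $\pi$. Given that slot $s$ is free, and given the marks before $s$, slot $s+v$ is free exactly when $L_{s+v-d}<d$ for $d=1,\dots,v$. For $v\le U$, this has probability $\pi_v$. Hence, for interior $s$ and $1\le v\le v'\le U$,

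$$\mathbf E[F_{s-v}\mid F_s=1]=\pi_v,\qquad\mathbf E[F_{s-v}F_{s-v'}\mid F_s=1]=\pi_v\pi_{v'-v}.\tag{B.1}$$

Next we relate the surplus of a free slot to the level below. Given the past, a free slot is used for a draw with probability at most $\beta w_1$, and drawing instead of playing changes its surplus by at most one. If the slot is played, its surplus is the average of $n$ session surpluses. The deviations of these from their conditional means are martingale differences bounded by one, so their average has expected absolute value at most $n^{-1/2}$. By the definition of a child and (2.1),

$$\langle G_s\rangle\ge\delta\,\mathbf E'g_{j-1}(H')-c\mu\delta,\qquad\langle|G_s|\rangle\le\delta\,\mathbf E'|g_{j-1}(H')|+c\mu\delta.\tag{B.2}$$

*Proof of Lemma 1.* For interior $s$, split the forecast error into three terms:

$$R_{s+v}-\hat R_{s,v}=(R_{s+v}-R_{s-v})+R_{s-v}\Big(1-\frac{F_{s-v}}{\pi_v}\Big)-\frac{F_{s-v}}{\pi_v}G_{s-v}.$$

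We bound the contribution of each to $\langle\Xi_s\rangle$.

*First term.* Let $f(s)=R_s-\frac1N\sum_{s'}R_{s'}$ for $s\in[N]$, and let $f=0$ elsewhere. The sequence $vw_v$ is nondecreasing and lies in $[0,1]$, so summation by parts gives

$$\max_{u\le U}\Big|\sum_{v\le u}w_v(R_{s+v}-R_{s-v})\Big|\le2f^*(s).$$

By Cauchy–Schwarz and Theorem 4, the average of the right side over $s\in[N]$ is at most $2C_H\sigma(H)$.

*Second term.* The event $F_s=1$ constrains each mark separately, so the marks remain independent given this event. The variables $X_v=w_vR_{s-v}(1-F_{s-v}/\pi_v)$ are nondecreasing functions of the marks, and they have conditional mean zero by (B.1). For $v\le v'$, (B.1) and $\pi\ge1/2$ give

$$\operatorname{Cov}(X_v,X_{v'}\mid F_s=1)\le w_vw_{v'}\Big(\frac{\pi_{v'-v}}{\pi_{v'}}-1\Big)\le2\beta w_vw_{v'}\sum_{v'-v<d\le v'}w_d .$$

For fixed $v$ and $d$, the index $v'$ satisfies $\max\{v,d\}\le v'<v+d$. It therefore takes at most $\min\{v,d\}$ values, each with $w_{v'}\le w_{\max\{v,d\}}$. Using $vw_v\le1$ twice,

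$$\operatorname{Var}\Big(\sum_vX_v\,\Big|\,F_s=1\Big)\le4\beta\sum_{v,d}w_{\max\{v,d\}}^2\le8\beta\sum_vvw_v^2\le8\beta W=8\mu .$$

By Theorem 5, this term contributes at most $4\sqrt\mu$.

*Third term.* Slots $s$ and $s-v$ are free with the same probability, so

$$\mathbf E\big[F_{s-v}|G_{s-v}|\ \big|\ F_s=1\big]\le\mathbf E\big[|G_{s-v}|\ \big|\ F_{s-v}=1\big].$$

Since $\pi_v\ge1/2$, this term contributes at most $2W\langle|G_s|\rangle$.

Add the three bounds, apply (B.2), and divide by $\delta W$. □

*Proof of Lemma 2.* We have $\delta g_j(H)=\frac1N\sum_s\mathbf EG_s$. The free slots contribute $\pi\langle G_s\rangle$. Whether a slot is filled with $\mathcal B$ is decided before the slot starts, so the filled slots contribute a nonnegative amount. It remains to account for the trials.

Fix an interior $s$, and let $\tau$ be the number of slots that its trial lasts, with $\tau=0$ if there is no trial. The player's actions through the $v$-th slot of the trial are the same for all values $L_s\ge v$. Hence, given $F_s=1$ and $L_s=l$, the law of $\mathbf 1[\tau\ge v]\,G_{s+v}$ is the same for all $l\ge v$. Since $\mathbf P[L_s\ge v]=\beta w_v$,

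$$\mathbf E\sum_{v\le\tau}G_{s+v}=\pi\beta\,\mathbf E\Big[\sum_{v\le\tau}w_vG_{s+v}\ \Big|\ F_s=1,\ L_s=U\Big].$$

We have $\hat R_{s,v}\le4$, so the statistic in Step 2b never exceeds $\lambda+4w_1\le2\lambda$ during the trial. Therefore

$$\begin{aligned}\sum_{v\le\tau}w_vG_{s+v}&=\delta\sum_{v\le\tau}w_v-\sum_{v\le\tau}w_v(\hat R_{s,v}-Y_{s+v})-\sum_{v\le\tau}w_v(R_{s+v}-\hat R_{s,v})\\&\ge\delta W\,\mathbf 1[\text{the trial passes}]-2\lambda-\Xi_s .\end{aligned}$$

Given $F_s=1$, the variable $\Xi_s$ is independent of $L_s$. The trials thus contribute at least $\pi\beta\delta W\,(a(H)-2c-\xi(H))$. Combining this with (B.2) and $\beta W=\mu$ proves the lemma. □

*Proof of Lemma 3.* In a run of Play($j$), define three quantities that are determined before slot $s$ begins:

- $q_s$ is the conditional probability that a draw in slot $s$ would end on the reference.
- $k_s$ is the number of trials that have passed so far.
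- $I_s$ is the indicator that $s$ is interior and $\Xi_s\le\lambda$.

Option 1 of Algorithm 2 finishes on the reference with probability at least $\pi\langle q_s\rangle$.

Under Option 2, all trials that pass before slot $s$ are rejected with probability $2^{-k_s}$. Suppose this happens, and that $F_s=I_s=1$. With probability $\beta w_Uq_s$, we have $L_s=U$ and the draw ends on the reference. The trial then observes $Y_{s+v}=R_{s+v}$, so it passes, and it is accepted with probability $1/2$. These events are disjoint for different $s$. Since $N\beta w_U\ge32$, Option 2 finishes on the reference with probability at least $16\pi\langle2^{-k_s}q_sI_s\rangle$.

Using $\pi\ge1/2$, we obtain

$$h_j(H)\ge\tfrac14\big\langle q_s\,(1+2^{4-k_s}I_s)\big\rangle .$$

In particular $h_j>0$, by induction on $j$. Jensen's inequality and the bound $\log_2(1+2^{4-k}I)\ge4I-k$ give

$$\log_2h_j(H)\ge\langle\log_2q_s\rangle-2+4\langle I_s\rangle-\langle k_s\rangle .$$

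We bound the three averages in turn.

- The number $q_s$ is a conditional expectation of $h_{j-1}$ at the start of a uniform sub-session of slot $s$. By Jensen's inequality, $\langle\log_2q_s\rangle\ge\mathbf E'\log_2h_{j-1}(H')$.
- By Markov's inequality, $\langle I_s\rangle\ge1-2U/N-\langle\Xi_s\rangle/\lambda\ge\frac34-\xi(H)/c$.
- The expected number of passes in the whole session is $\pi N\beta w_U\,a(H)$. Conditioning on $F_s=1$ increases this by a factor of at most $1/\pi$, so $\langle k_s\rangle\le33\,a(H)$.

Substituting these bounds proves the lemma. □

## C Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* The adversary samples $r$ with the law of $r^*$. It maintains a *plan* for the rewards that the player will see, and the decoy always pays according to the plan. The plan is renewed in round 1 and in every round with a switch, by a Gibbs sampling step [8].

Consider a renewal in round $t$. Let $\nu$ be the conditional law of $y^*_{\ge t}$ given $y^*_{<t}=y_{<t}$ and $r^*_{\ge t}=r_{\ge t}$. Let $p_t$ be the probability that the player is on the reference in round $t$, given $r$, the earlier rounds and the player's action. In round 1 this is $p/(1+p)$, because the initial distribution is stationary under switching. In later rounds it is $0$ or $p$.

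If the player is on the reference, the new plan is $r_{\ge t}$. Otherwise the plan is sampled from

$$\frac{\nu-p_t\,\mathbf 1_{r_{\ge t}}}{1-p_t},$$

where $\mathbf 1_{r_{\ge t}}$ is a point mass. This is a probability distribution by (4.1). Averaged over the arm, the new plan has law exactly $\nu$. In every round, the observed reward agrees with the plan, whichever arm the player is on.

Fix the player's coins. We claim that, after any renewal in round $t$, the triple (rewards observed before $t$, plan from $t$ on, $r_{\ge t}$) has the law of $(y^*_{<t},y^*_{\ge t},r^*_{\ge t})$.

This holds for $t=1$. Passing to the next round moves one entry from the plan to the observations and drops one entry of $r$, which preserves the claim. Whether a renewal then occurs is a function of the observed rewards. A renewal resamples the middle component from its conditional law given the other two, so it also preserves the claim. The case $t=T$ proves the lemma. □

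*Proof of Lemma 5.* Let $m=\lfloor\log_2T\rfloor+1$. Form the graph on $\{0,\dots,2^m\}$ with edges $\{k2^i,(k+1)2^i\}$ for $0\le i\le m$ and $0\le k<2^{m-i}$. It has three properties:

1. Vertex $0$ has degree $m+1$.
2. Each $t\in[T]$ has equally many neighbors on its left and on its right.
3. Each $t\in[T]$ is joined to $0$ by a path of at most $m$ edges, read off from the binary expansion of $t$.

Fix $x_0=0$, and define a positive definite matrix $Q$ on $\mathbb R^{2^m}$ by $x^\top Qx=\sum_{\{u,v\}}(x_u-x_v)^2$, where the sum is over edges. Let $x\sim\mathcal N(0,Q^{-1})$, and let $P$ be the law of $(\mathbf 1[x_t>0])_{t\le T}$.

*Reflections.* For $t\in[T]$, let $\rho_t$ be the linear map that replaces coordinate $t$ by twice the mean of its neighbors minus its old value. This is the over-relaxation move of [1]. As a function of $x_t$, the form $x^\top Qx$ is a parabola centered at the mean of the neighbors. Hence $\rho_t$ preserves the form, and with it the law of $x$.

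Let $x'=\rho_T\cdots\rho_1x$. Each map changes only its own coordinate, so

$$(x'_{<t},x_{\ge t})=\rho_{t-1}\cdots\rho_1x\quad\text{has the law of }x.\tag{C.1}$$

Let $e^{(t)}$ be the indicator vector of $\{t,\dots,2^m\}$. By Property 2, its mean over the neighbors of $t$ is $1/2$. Therefore $\rho_te^{(t)}=e^{(t+1)}$.

*Conditioning.* Define $Z=(e^{(1)})^\top Qx/\sqrt{m+1}$. By Property 1, $Z$ is standard normal. Moreover,

$$\mathbf E[Zx]=\frac{e^{(1)}}{\sqrt{m+1}},\qquad\mathbf E[Zx']=\frac{\rho_T\cdots\rho_1e^{(1)}}{\sqrt{m+1}}=\frac{e^{(T+1)}}{\sqrt{m+1}}.\tag{C.2}$$

Let $z_\theta\ge0$ satisfy $\mathbf P[Z>z_\theta]=\theta$. Define $A_t=\mathbf 1[x_t>0]$ and $B_t=\mathbf 1[x'_t>0]$, under the law conditioned on $Z>z_\theta$. Conditioning multiplies probabilities by at most $1/\theta$, so (C.1) gives the first claim.

*The gap.* By (C.2), for $t\le T$ the centered Gaussian $x'_t$ is independent of $Z$. Hence $\mathbf EB_t=1/2$.

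Cauchy–Schwarz along the path in Property 3 gives

$$\operatorname{Var}x_t=\max_{f\ne0}\frac{f_t^2}{f^\top Qf}\le m .$$

With (C.2), the correlation of $x_t$ and $Z$ is thus at least $1/(m+1)$. Writing $\Phi$ for the standard normal distribution function, we get $\mathbf P[x_t>0\mid Z=z]\ge\Phi(z/(m+1))$ for all $z\ge0$.

Given $Z>z_\theta$, we always have $Z\ge0$, and we have $Z>z_{\theta/2}$ with probability $1/2$. Therefore

$$\mathbf E[A_t-B_t]\ge\frac12\Big(\Phi\Big(\frac{z_{\theta/2}}{m+1}\Big)-\frac12\Big).$$

The second claim follows from $m+1=O(\ln T)$ and two standard Gaussian estimates: $z_{\theta/2}=\Omega(\sqrt{\ln(1/\theta)})$ for $\theta\le1/2$, and $\Phi(u)-\frac12=\Omega(\min\{u,1\})$ for $u\ge0$. □
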